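# A Spectral Boosting Algorithm for Learning Threshold Circuits from Linear Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the learning of a threshold circuit when each training example comes with a vector, such as the hidden state of a teacher network, from which every gate can be read approximately by some unknown linear probe. The rest of this vector is arbitrary, and the vector is not available at test time. We give an algorithm, *spectral boosting with filtering*, that learns such circuits in polynomial time, at any depth and under any input distribution, when the weights are polynomially bounded and the probe error is a small enough inverse polynomial. If one-way functions exist, an inverse polynomial bound on the mean squared probe error is necessary. For shallow circuits, the size of the learned predictor is independent of the dimension of the representation, and the gates may be stored in superposition, with many more gates than dimensions. The algorithm never identifies a probe, a task that we show to be NP-hard.

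## 1 Introduction

Threshold circuits cannot be learned efficiently from input-output pairs, even at depth two, under standard lattice assumptions [17]. The problem becomes easy when a teacher reveals the value of every gate, since each gate can then be fitted by a linear program. This observation underlies the theory of learning with a chain of thought [15, 19, 20].

A teacher seldom reveals its intermediate values one by one. A neural network, for instance, exposes a vector of activations, and a student may be trained on this vector [23]. According to the *linear representation hypothesis*, the quantities that the network computes are approximately linear functions of its activations [7, 21]. These linear functions, or *probes*, are unknown, and the activations contain much that is irrelevant to the task. Boix-Adserà [3] showed that the hypothesis allows efficient distillation when the teacher computes a decision tree, which leaves open the case of circuits. Is a circuit efficiently learnable as soon as its gates are linearly represented?

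We answer positively, for every input distribution. The learner is improper: it returns an efficiently computable predictor, not the circuit. We prove three guarantees.

- Circuits of **any depth** are learnable in polynomial time. The tolerated probe error decreases only in inverse proportion to the depth (Theorem 1).
- For circuits of constant depth and polynomial weight, or of logarithmic depth and constant weight, the sample size and the size of the student are **independent of the dimension** of the representation (Theorem 2).
- The same shallow circuits are learnable from representations in **superposition**. The time is polynomial if the interference between gates is any fixed inverse power of the problem size, and quasi-polynomial if it is any constant below one (Theorem 3).

The main idea is to predict the outer product of the representation by a positive semidefinite matrix. A gate squares to one, and a predictor that is uncorrelated with its own residual inherits this identity. Positivity then confines every probe of the prediction to $[-1,1]$, although no probe is known.

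Section 2 introduces the model and two of its computational limits, and Section 3 reviews earlier work. Section 4 establishes the key property of calibrated matrix predictors. Section 5 presents the algorithm and its guarantee at any depth. Sections 6 and 7 treat wide representations and superposition.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner products. Matrices are identified with vectors when needed. The canonical basis is $e_1,e_2,\dots$, and $\bar v=(1,v)$ for any vector $v$. We set $\mathrm{sign}(0)=1$.

## 2 The linearly represented circuit model (LRC)

### 2.1 The model

A threshold circuit on inputs $x\in[-1,1]^d$ has gates $z_1,\dots,z_s\in\{-1,1\}$ defined by
$$z_j=\mathrm{sign}(t_j),\qquad t_j=\langle a_j,\bar x\rangle+\sum_{i<j}w_{ji}z_i .$$
Its output is $f(x)=z_s$. The depth of gate $j$ is one plus the largest depth of a gate $i$ with $w_{ji}\neq0$, or one if there is none. All depths are at most $L$.

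The *representation* is a vector $y\in\mathbb R^m$ with $\|y\|\le1$. The pair $(x,y)$ has an arbitrary joint law, so $y$ need not be a function of $x$. For parameters $W,B\ge1$ and $\eta\ge0$, we assume:

- **(LRC1)** For all $j$, $\|a_j\|_1+\sum_i|w_{ji}|\le W$, and $|t_j|\ge1$ almost surely.
- **(LRC2)** For all $j<s$, there is a probe $u_j$ with $\|u_j\|\le B$ and $\mathbb E(\langle u_j,\bar y\rangle-z_j)^2\le\eta^2$.

For Boolean inputs and integer weights, the condition $|t_j|\ge1$ is obtained by replacing $t_j$ with $2t_j+1$. In particular, every circuit of binary AND, OR and NAND gates satisfies (LRC1) with $W=3$.

**Example 1.** Let $y=Az+v+\xi$, where $z$ is the vector of hidden gates and $A$ is an unknown matrix of full column rank. The nuisance $v$ lies in an unknown subspace that meets the range of $A$ only at zero, and is otherwise arbitrary. It may be random, correlated with $z$, or hard to compute from $x$. The rows of a left inverse of $A$ that vanishes on this subspace are probes, and one can take $\eta=B(\mathbb E\|\xi\|^2)^{1/2}$.

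### 2.2 Performance metric

The learner knows the bounds $L,W,B,\eta$ and receives independent copies of $(x,y,f(x))$. It returns a function $\hat f$ **of $x$ alone**, whose error is
$$\mathrm{Err}(\hat f)=\mathbb P\big(\hat f(x)\ne f(x)\big).$$
Running times count arithmetic operations and symmetric eigendecompositions. The effect of computing the spectral projections approximately is addressed in Appendix B.2.

### 2.3 Identifiability

One might try to find the probes first and then fit the gates. However, the probes are not identifiable. If $y$ takes values in $\{e_1,\dots,e_m\}$, all $2^m$ Boolean functions of $y$ have exact probes. Moreover, finding even one represented gate is intractable. The next two propositions are proved in Appendix A.

**Proposition 1.** *Given a finitely supported rational law of $(x,y)$, it is NP-hard to decide whether some gate of depth one, of weight at most $d$ and not almost surely constant, has an exact probe of norm at most $\sqrt d$.*

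### 2.4 Scaling

Our guarantees under (LRC2) require $\eta$ to be an inverse polynomial in the other parameters. This cannot be avoided.

**Proposition 2.** *Assume that one-way functions exist, and let $N\ge3$ be any polynomially bounded, efficiently computable function of the security parameter. No polynomial-time learner achieves $\mathrm{Err}\le1/4$ with probability $2/3$ on all instances with $\eta=2/\sqrt N$, in either of the following cases:*

1. *$m=B=1$ and $W=2N-1$;*
2. *$W=5$, $m=N$ and $B=3\sqrt N$.*

It also matters that a probe approximates the *value* of its gate. The uninformative representation $y=x/\sqrt d$ already makes every gate of depth one the *sign* of an affine function of $y$. With such probes, depth-two circuits would remain as hard to learn as in [17].

## 3 Related work

**Models.** Learning a circuit from the values of its gates goes back to Rivest and Sloan [22]. Recent results cover autoregressive linear predictors [20, 15] and ReLU networks with all activations supervised [19]. Daniely [4] learns hierarchies of polynomial depth in which every intermediate concept is one of the labels, in an unknown order. In all these models, each intermediate value is an observed coordinate. Here it is an unknown direction, it is present only approximately, and other directions are unconstrained. Side information that is available only during training is called privileged information in [26].

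The closest model is that of Boix-Adserà [3], where the path conjunctions of a decision tree have probes of bounded norm. His algorithm enumerates candidate conjunctions and tests each one by probing. It runs in polynomial time under the uniform distribution, and with an extra factor exponential in the depth of the tree under arbitrary distributions. It returns an actual tree, which our method does not. Enumeration is unavailable for wide threshold gates, of which there are exponentially many.

**Algorithms.** Methods that unmix binary components [25, 14, 18] recover the components themselves, under uniqueness or nondegeneracy conditions. Kueng and Tropp [18] combine the identity $z^2=1$ with semidefinite programming for this purpose. For one linearly mixed ReLU layer, Ge et al. [8] use a quadratic identity to find the neurons under symmetric inputs. Bakshi et al. [1] treat arbitrary inputs in time exponential in the width. We know of no published polynomial-time, distribution-free guarantee in the LRC model, even for $L=2$ and $\eta=0$.

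We use several known tools. Our inner loop is the boosting procedure of multicalibration [13], with low-degree tests as in [11]. Testing a residual against the pre-activation is the argument behind GLMtron [16], and its use for many unknown targets at once is in the spirit of omniprediction [10]. Our filter is one round of the outlier removal of [2, 6]. Section 7 uses a standard amplifying polynomial, of the kind used in [5]. The new steps are Lemma 1, which obtains range constraints in unknown directions from positivity, and the use of outlier removal to keep errors from multiplying across layers.

## 4 Analysis of calibrated matrix predictors

We append the label to the representation. Let
$$Y=(1,f(x),y)\in\mathbb R^M,\qquad M=m+2,\qquad \Phi=YY^T .$$
The probes are viewed as vectors of $\mathbb R^M$, with a zero in the label coordinate. The output gate now has the known exact probe $u_s=e_2$. Since $\|Y\|^2\le3$, the matrix $\Phi$ belongs to the convex set
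$$\mathcal K=\{P\in\mathbb R^{M\times M}:\ P=P^T\succeq0,\ \|P\|\le3\}.$$
We predict $\Phi$ by a function $P(x)\in\mathcal K$. As $\Phi e_1=Y$, the first column $p(x)=P(x)e_1$ is a prediction of $Y$, with $\|p\|\le3$.

### 4.1 Exact probes

**Proposition 3.** *Assume that every entry of $\Phi-P$ is orthogonal in $L^2$ to every entry of $\bar x$ and of $P$. Let $z=\mathrm{sign}(t)$, where $t=\langle a,\bar x\rangle\ne0$ almost surely. If $\langle u,Y\rangle=z$ almost surely, then $\langle u,p\rangle=z$ almost surely.*

*Proof.* Let $H=(e_1e_1^T+uu^T)/2$ and $q=\langle H,P\rangle-1$. Since $\langle H,\Phi\rangle=(1+z^2)/2=1$, we also have $q=\langle H,P-\Phi\rangle$. Hence $q$ is orthogonal to itself, and $q=0$. The inequalities $(e_1\pm u)^TP(e_1\pm u)\ge0$ then give $|\langle u,p\rangle|\le1$. Finally,
$$0=\mathbb E\big[(z-\langle u,p\rangle)\,t\big]=\mathbb E\big[(1-z\langle u,p\rangle)\,|t|\big],$$
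and the last integrand is nonnegative, so it vanishes. ∎

The predictor $P$ may be a poor approximation of $\Phi$, since most of $y$ may be unpredictable. It is nevertheless exact in the direction of every represented gate of depth one.

### 4.2 Approximate probes

We now allow errors, additional features and discarded examples. Let $p^-(x)\in\mathbb R^M$ be an earlier prediction with $\|p^-\|\le3$, and let $\chi(x,y)\in\{0,1\}$ indicate the examples that are kept. Define
$$\psi=(\bar x,\,p^-,\,P),\qquad \|\psi\|^2\le R:=d+19,\qquad \|X\|_\chi=(\mathbb E[\chi X^2])^{1/2}.$$

**Definition 1.** The predictor $P$ is *$\rho$-calibrated* for $(\chi,p^-)$ if the matrix $G=\mathbb E[\chi\,\mathrm{vec}(\Phi-P)\psi^T]$ satisfies $\|G\|\le4\rho$.

In that case, for every matrix $H$ and every vector $\theta$,
$$\big|\mathbb E[\chi\,\langle H,\Phi-P\rangle\langle\theta,\psi\rangle]\big|\le4\rho\,\|H\|\,\|\theta\|. \tag{1}$$
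The following robust form of Proposition 3 is proved in Appendix B.1.

**Lemma 1 (Robustness).** *Let $P$ be $\rho$-calibrated. Let $z\in\{-1,1\}$ be a random variable, let $\|u\|\le B$, and set $h=\langle u,Y\rangle$. Assume that*

1. *$\|h-z\|_\chi\le\sigma$ and $\|h^2-1\|_\chi\le4\sigma$;*
2. *there is a vector $\theta$ with $\|\theta\|\le BW$ and $\langle\theta,\psi\rangle=t+\Delta$, for random variables $t,\Delta$ such that $1/2\le zt\le2W$ almost surely on $\{\chi=1\}$.*

*If $\nu:=\sigma+B^2\sqrt\rho\le1$, then*
$$\|\langle u,p\rangle-z\|_\chi^2\le120\,W\nu+20\,\|\Delta\|_\chi^2 .$$

Under (LRC2), assumption 1 holds for every gate and every $\chi$ with $\sigma=B\eta$, because $|h+z|\le\sqrt3B+1\le4B$.

The lemma distinguishes two kinds of error in the inputs of a gate. An error controlled only in mean square is placed in $\Delta$ and is amplified. An error that is small on every kept example can be placed in $t$, where the margin absorbs it at no cost.

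## 5 The SBF algorithm

### 5.1 Description of the algorithm

*Spectral boosting with filtering* (SBF) has $L$ stages. Each stage computes a calibrated predictor, with the previous prediction as an additional feature. It then discards the examples whose residual is unusually large in some direction.

Let $\Pi$ be the Euclidean projection of symmetric matrices onto $\mathcal K$. It sets the negative eigenvalues to zero, and rescales the result if its norm exceeds 3. Each occurrence of $\hat{\mathbb E}$ below is an empirical mean over a fresh batch of $n$ examples, where
$$T=\lceil5R/\rho^2\rceil,\qquad n=\Big\lceil36R\rho^{-2}\Big(1+\sqrt{2\log(L(T+1)/\delta)}\Big)^2\Big\rceil .$$

> **Algorithm 1 (SBF).** Parameters $\rho,\delta\in(0,1)$ and $\Lambda\in(0,\infty]$.
>
> Set $p_0=0$ and $\chi_0=1$. For $\ell=1,\dots,L$:
>
> 1. *Calibration.* Set $P=0$. Repeat at most $T$ times:
>    - With $\psi=(\bar x,p_{\ell-1},P)$, compute $\hat G=\hat{\mathbb E}[\chi_{\ell-1}\mathrm{vec}(\Phi-P)\psi^T]$.
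>    - If $\|\hat G\|\le3\rho$, leave the loop. Otherwise replace the function $P$ by $\Pi(P+\hat G\psi/R)$.
> 2. *Prediction.* Set $p_\ell=Pe_1$ and $r_\ell=Y-p_\ell$.
> 3. *Filtering.* Set $S_\ell=\hat{\mathbb E}[\chi_{\ell-1}r_\ell r_\ell^T]+2\rho I$ and $\chi_\ell=\chi_{\ell-1}\mathbf 1\{r_\ell^TS_\ell^{-1}r_\ell\le\Lambda\}$.
>
> Return $\hat f(x)=\mathrm{sign}\langle e_2,p_L(x)\rangle$.

The predictor is stored as the list of the matrices $\hat G$ and is evaluated by replaying the updates. This requires only $x$, since the filters are used only in training. The sample size, the training time and the evaluation time are polynomial in $d,M,L,1/\rho$ and $\log(1/\delta)$.

### 5.2 Guarantee at any depth

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. Assume (LRC1) and (LRC2) with*
$$\eta\le\frac{\varepsilon}{5000\,LMBW^3}.$$
*Run SBF with*
$$\Lambda=\frac{2LM}{\varepsilon},\qquad \rho=\Big(\frac{\varepsilon}{5000\,LMB^2W^3}\Big)^2 .$$
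*Then $\mathrm{Err}(\hat f)\le\varepsilon$ with probability at least $1-\delta$. The sample size and the running time are polynomial in $d,m,L,W,B,1/\varepsilon$ and $\log(1/\delta)$.*

The theorem makes no assumption of independence, sparsity or diversity on the gates, and their number does not appear. It applies to any Boolean circuit of polynomial size whose gates are represented as in Example 1, with polynomial $B$ and small enough $\xi$.

### 5.3 Proof of Theorem 1

Let $\mathcal E$ be the event that every empirical mean computed by SBF is within $\rho$ of the corresponding expectation, in Frobenius norm. The next lemma is proved in Appendix B.2.

**Lemma 2 (Calibration).** *One has $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, the predictor obtained at stage $\ell$ is $\rho$-calibrated for $(\chi_{\ell-1},p_{\ell-1})$, for every $\ell$.*

We fix training data in $\mathcal E$. All probabilities below refer to a new example.

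**Lemma 3 (Filtering).** *For every $\ell$, $\mathbb P(\chi_{\ell-1}=1,\chi_\ell=0)\le M/\Lambda$. Moreover, on $\{\chi_\ell=1\}$, simultaneously for all $u\in\mathbb R^M$,*
$$\langle u,r_\ell\rangle^2\le\Lambda\big(\|\langle u,r_\ell\rangle\|^2_{\chi_{\ell-1}}+3\rho\|u\|^2\big).$$

*Proof.* Let $Q=\mathbb E[\chi_{\ell-1}r_\ell r_\ell^T]$. On $\mathcal E$, we have $Q+\rho I\preceq S_\ell\preceq Q+3\rho I$. Thus $\mathbb E[\chi_{\ell-1}r_\ell^TS_\ell^{-1}r_\ell]=\mathrm{tr}(S_\ell^{-1}Q)\le M$, and Markov's inequality gives the first statement. The second follows from $\langle u,r_\ell\rangle^2\le(u^TS_\ell u)(r_\ell^TS_\ell^{-1}r_\ell)$. ∎

Let $\nu=B\eta+B^2\sqrt\rho$. The choice of parameters gives
$$\nu\le\frac{\varepsilon}{2500\,LMW^3}. \tag{2}$$
In particular $W\nu\le1$, $\eta\le\nu$ and $\rho B^2\le\nu$. We show by induction on $\ell$ that every gate $j$ of depth at most $\ell$ satisfies
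$$\|\langle u_j,p_\ell\rangle-z_j\|^2_{\chi_{\ell-1}}\le140\,W\nu, \tag{3}$$
$$|\langle u_j,r_\ell\rangle|\le\frac1{2W}\quad\text{on }\{\chi_\ell=1\}. \tag{4}$$

Let $j$ have depth at most $\ell$. The gates that it reads have depth at most $\ell-1$, and there are none if $\ell=1$. Consider
$$\langle\theta,\psi\rangle=\langle a_j,\bar x\rangle+\sum_iw_{ji}\langle u_i,p_{\ell-1}\rangle .$$
By (LRC1), $\|\theta\|\le BW$. This quantity equals $t+\Delta$, where
$$t=t_j-\sum_iw_{ji}\langle u_i,r_{\ell-1}\rangle,\qquad \Delta=\sum_iw_{ji}\big(\langle u_i,Y\rangle-z_i\big).$$
On $\{\chi_{\ell-1}=1\}$, the induction hypothesis (4) gives $|t-t_j|\le1/2$. Since $1\le z_jt_j\le W$, we obtain $1/2\le z_jt\le2W$ there. The term $\Delta$ does not involve the earlier predictions, and $\|\Delta\|_{\chi_{\ell-1}}\le W\eta$ by (LRC2). Lemma 1 yields
$$\|\langle u_j,p_\ell\rangle-z_j\|^2_{\chi_{\ell-1}}\le120W\nu+20W^2\eta^2\le140W\nu,$$
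which is (3). It follows that
$$\|\langle u_j,r_\ell\rangle\|^2_{\chi_{\ell-1}}+3\rho B^2\le280W\nu+2\eta^2+3\nu\le285W\nu .$$
By Lemma 3 and (2), on $\{\chi_\ell=1\}$,
$$\langle u_j,r_\ell\rangle^2\le285\,\Lambda W\nu\le\frac{570}{2500\,W^2}\le\frac1{4W^2},$$
which is (4). This completes the induction.

Finally, $\hat f(x)\ne f(x)$ implies $|\langle e_2,p_L\rangle-z_s|\ge1$. Applying (3) to the output gate and Lemma 3 to the filters gives
$$\mathrm{Err}(\hat f)\le\mathbb P(\chi_{L-1}=0)+140W\nu\le\frac{LM}{\Lambda}+\frac\varepsilon2=\varepsilon. \qquad∎$$

## 6 Wide representations

In distillation, $m$ is the width of the teacher, and the student should not grow with it. The dimension enters the error analysis of Theorem 1 only through the filter, which shallow circuits do not need. Let
$$F=(5W)^{2L}.$$
This is polynomial for constant depth and polynomial weight ($\mathsf{TC}^0$ circuits), and for logarithmic depth and constant weight ($\mathsf{NC}^1$ circuits).

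**Lemma 4.** *Assume (LRC1), and assume that every gate has a probe of norm at most $B$ satisfying assumption 1 of Lemma 1 with $\chi=1$. If $\nu=\sigma+B^2\sqrt\rho\le1$, then SBF with $\Lambda=\infty$ satisfies $\mathrm{Err}(\hat f)\le7F\nu$ on $\mathcal E$.*

*Proof.* No example is discarded. Let $\alpha_\ell$ be the maximum of $\mathbb E(\langle u_j,p_\ell\rangle-z_j)^2$ over the gates of depth at most $\ell$, with $\alpha_0=0$. Apply Lemma 1 with the vector $\theta$ of Section 5.3, but with
$$t=t_j,\qquad\Delta=\sum_iw_{ji}(\langle u_i,p_{\ell-1}\rangle-z_i).$$
This gives $\alpha_\ell\le120W\nu+20W^2\alpha_{\ell-1}$. Hence
$$\mathrm{Err}(\hat f)\le\alpha_L\le120W\nu\,\frac{(20W^2)^L}{19W^2}\le7F\nu. \qquad∎$$

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. Assume (LRC1) and (LRC2) with $\eta\le\varepsilon/(21BF)$. There is a learner that achieves $\mathrm{Err}(\hat f)\le\varepsilon$ with probability at least $1-\delta$. Its sample size, and the size and evaluation time of $\hat f$, are bounded by polynomials in $d,B,F,1/\varepsilon$ and $\log(1/\delta)$ that do not involve $m$. Its training time is polynomial in these parameters and $m$.*

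*Proof.* Let $\rho=(\varepsilon/(21B^2F))^2$ and $m'=\min(m,\lceil2/\rho\rceil)$. By inequality (7) of Appendix B.2, $O(\rho^{-2}\log(2/\delta))$ examples give an empirical second moment $\hat C$ with $\|\hat C-\mathbb E\,yy^T\|\le\rho/2$, with probability at least $1-\delta/2$. Let the columns of $V$ be $m'$ leading orthonormal eigenvectors of $\hat C$. Since $\mathrm{tr}\,\hat C\le1$, the remaining eigenvalues are at most $\rho/2$.

Replace $y$ by $V^Ty$, and each probe $(c,v)$ by $(c,V^Tv)$. No norm increases. The value of the probe changes by $\langle v_\perp,y\rangle$, where $v_\perp=(I-VV^T)v$, and $\mathbb E\langle v_\perp,y\rangle^2\le B^2\rho$. So (LRC2) holds in dimension $m'$ with error $\eta+B\sqrt\rho$.

Run SBF on this representation with $\Lambda=\infty$ and confidence parameter $\delta/2$. Lemma 4 applies with $\nu=B\eta+2B^2\sqrt\rho\le\varepsilon/(7F)$. ∎

For instance, a decision tree with $s$ leaves is a circuit of depth two and weight $O(s+d)$. Theorem 2 learns it in polynomial time under every distribution, whatever the depth of the tree, provided that its leaf conjunctions are represented.

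## 7 The superposition case

A representation may store many more features than it has dimensions, at the price of interference between them [7]. This interference is typically too large for Theorems 1 and 2, but it may be bounded on every example. We therefore consider the following assumption.

- **(LRC2′)** For all $j<s$, there is a probe $u_j$ with $\|u_j\|\le B$ and $|\langle u_j,\bar y\rangle-z_j|\le\eta$ almost surely.

**Example 2.** Let $v_1,\dots,v_{s-1}\in\mathbb R^m$ be unit vectors with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$. Random vectors achieve $\mu=O(\sqrt{\log s/m})$. Suppose that at most $K$ hidden gates equal $1$ on any input, and let $y=K^{-1}\sum_{j<s:\,z_j=1}v_j$. The probes $u_j=(-1,2Kv_j)$ satisfy (LRC2′) with $\eta=2K\mu$. If $K\le m^{1/2-c}$ and $s$ is any fixed polynomial in $m$, then $\eta\le m^{-c/2}$ for large $m$.

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$. Assume (LRC1) and (LRC2′) with $0<\eta\le1/25$, and let*
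$$k=\Big\lceil\frac{2\log(14F/\varepsilon)}{\log(1/\eta)}\Big\rceil .$$
*There is a learner that achieves $\mathrm{Err}(\hat f)\le\varepsilon$ with probability at least $1-\delta$, with sample size and running time*
$$(2mB)^{O(k)}\,\mathrm{poly}\big(d,F,1/\varepsilon,\log(1/\delta)\big).$$
*For any fixed $\eta<1$, the same holds with $k=O_\eta(\log(F/\varepsilon))$.*

Suppose that $d,B,F$ and $1/\varepsilon$ are polynomial in $m$. The time is then polynomial when $\eta\le m^{-c}$ for some fixed $c>0$, as in Example 2, and quasi-polynomial for every fixed $\eta<1$. At $\eta=1$, the zero probe satisfies (LRC2′) and the assumption is empty.

*Proof.* Consider the odd polynomial of degree $D=2k+1$
$$A_k(h)=c_k\int_0^h(1-\tau^2)^k\,d\tau,\qquad c_k^{-1}=\int_0^1(1-\tau^2)^k\,d\tau\ge\frac1{k+1}.$$
It satisfies $A_k(\pm1)=\pm1$. Since $c_k\le2^k$, the absolute values of its coefficients sum to at most $4^k$. If $|h-z|\le\eta\le1/25$ with $z=\pm1$, then $|1-\tau^2|\le5\eta/2$ for $\tau$ between $h$ and $z$. Therefore
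$$|A_k(h)-z|\le(5\eta)^k\le\eta^{k/2}\le\sigma:=\frac{\varepsilon}{14F}.$$

Replace $y$ by $y'=2^{-D/2}\bar y^{\otimes D}$, which has norm at most one and dimension $(m+1)^D$. For $i\le D$,
$$\langle u,\bar y\rangle^i=2^{D/2}\big\langle u^{\otimes i}\otimes e_1^{\otimes(D-i)},\,y'\big\rangle .$$
Thus $A_k(\langle u_j,\bar y\rangle)$ is a linear function of $y'$, of norm at most $2^{D/2}4^kB^D\le B':=(4B)^D$. It is within $\sigma\le1$ of $z_j$ almost surely, so its square is within $3\sigma$ of $1$. Assumption 1 of Lemma 1 therefore holds with this $\sigma$, *without any factor $B'$*. Lemma 4, applied with $B'$ and $\rho=(\sigma/B'^2)^2$, gives an error of at most $14F\sigma=\varepsilon$.

For fixed $\eta<1$, the condition $|h-z|\le\eta$ gives $zh/2\in[(1-\eta)/2,1]$. Hence
$$|A_{k_0}(h/2)-z|\le(k_0+1)\big(1-(1-\eta)^2/4\big)^{k_0}\le1/25$$
for a constant $k_0=k_0(\eta)$. A preliminary lift of degree $2k_0+1$ reduces the problem to the previous case. ∎

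## 8 Conclusion

A linear representation of the gates is enough to make threshold circuits of any depth efficiently learnable under any distribution. The learner does not need to know the probes or to model the rest of the representation. For shallow circuits, the result extends to arbitrarily wide teachers and to features in superposition.

Several questions remain. We do not know whether arbitrary depth can be combined with superposition, or whether a constant error in (LRC2′) allows polynomial time. Our bounds are polynomial in the magnitude of the weights, not in their bit length. Finally, the exponents are large, and the tolerance of Theorem 1 is polynomially far from the limits of Proposition 2.

## Appendix A. Properties of the LRC model

### A.1 Finding a probe: proof of Proposition 1

We reduce from positive one-in-three satisfiability, which is NP-complete [24]. Given triples of variables, this problem asks for an assignment that makes exactly one variable true in each triple. We may assume that every variable occurs in a triple.

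Index the coordinates of $\mathbb R^d$ by the variables and two extra symbols $+$ and $-$. Let $\mathcal V$ be the subspace defined by
$$v_a+v_b+v_c=v_++2v_-\quad\text{for every triple }\{a,b,c\}.$$
It contains the constant vectors. A sign vector in $\mathcal V$ with $v_+=v_-$ is constant. A sign vector with $v_+=1$ and $v_-=-1$ lies in $\mathcal V$ exactly when it encodes a solution. Since $\mathcal V=-\mathcal V$, the subspace contains a nonconstant sign vector if and only if the instance has a solution.

Let $x$ be uniform on $\{e_1,\dots,e_d\}$, and let $y$ be the orthogonal projection of $x$ onto $\mathcal V$. This law is rational and computable in polynomial time. The vectors of values taken by affine functions of $y$ on these $d$ points are exactly the elements of $\mathcal V$. So a nonconstant gate with an exact probe gives a solution. Conversely, a sign vector $v\in\mathcal V$ is realized by the gate $\mathrm{sign}\langle v,x\rangle$, which has weight $d$ and the exact probe $(0,v)$ of norm $\sqrt d$. ∎

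### A.2 Large probe errors: proof of Proposition 2

One-way functions yield a pseudorandom family of Boolean functions $g$, computed by NAND circuits of polynomial size [9, 12]. No polynomial-time learner can reach error $1/4$ on such a family under uniform inputs with probability $2/3$. Indeed, testing its hypothesis on fresh examples would distinguish $g$ from a random function.

Let $x=(x',\iota)$, where $x'$ is a uniform input of $g$. The independent selector $\iota\in\{-1,1\}^N$ has a single coordinate equal to $1$, at a uniform position $I$. Make $N$ copies of the circuit of $g$. In copy $i$, replace each gate $\mathrm{NAND}(a,b)$ by
$$\mathrm{sign}(2\iota_i-a-b-1).$$
This gate has weight 5 and margin 1. It computes $\mathrm{NAND}(a,b)$ if $I=i$, and $-1$ otherwise. The constant probe $-1$ therefore has mean squared error at most $4/N$ on it. The disjunction of the outputs $o_1,\dots,o_N$ of the copies is $f(x)=g(x')$.

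In case 1, compute this disjunction as $\mathrm{sign}(\sum_io_i+N-1)$, and take $y=0$.

In case 2, compute it by a binary tree of gates $\mathrm{sign}(a+b+1)$, and take $y=\mathbf 1\{f(x)=1\}\,e_I\in\mathbb R^N$. The node above a set $J$ of copies equals $-1+2\sum_{i\in J}y_i$. It thus has an exact probe of norm at most $\sqrt{1+4N}\le3\sqrt N$.

In both cases, an example $(x,y,f(x))$ can be generated from $(x',g(x'))$. A learner for these instances would therefore learn $g$. ∎

## Appendix B. Key ingredients in the proof of Theorem 1

### B.1 Proof of Lemma 1: robustness

Let $\hat h=\langle u,p\rangle=u^TPe_1$ and $g=1-z\hat h$, so that $z-\hat h=zg$. We must bound $\|g\|_\chi^2$, which is finite.

*The quadratic identity is inherited.* Let $H=(e_1e_1^T+uu^T)/2$, so that $\|H\|\le B^2$. Define
$$q=\langle H,P\rangle-1,\qquad q_0=\langle H,\Phi\rangle-1=\frac{h^2-1}2 .$$
Then $\|q_0\|_\chi\le2\sigma$, and $q$ is a linear function of $\psi$ of norm at most $\sqrt{1+B^4}\le2B^2$. By (1), $\mathbb E[\chi(q-q_0)q]\le8\rho B^4$. Hence $\|q\|_\chi^2\le2\sigma\|q\|_\chi+8\rho B^4$, and
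$$\|q\|_\chi\le2\sigma+B^2\sqrt{8\rho}\le3\nu. \tag{5}$$

*Positivity.* Since $P\succeq0$, we have $0\le\frac12(e_1\pm u)^TP(e_1\pm u)=1+q\pm\hat h$. Thus $g+q\ge0$ and $2+q-g\ge0$. Multiplying these two inequalities gives $2(g+q)\ge g^2-q^2$. On $\{\chi=1\}$, assumption 2 then yields
$$(z-\hat h)\,t=(g+q)\,zt-q\,zt\ \ge\ \frac{g+q}2-2W|q|\ \ge\ \frac{g^2-q^2}4-2W|q|. \tag{6}$$

*Correlation with the pre-activation.* Let $\hat t=\langle\theta,\psi\rangle=t+\Delta$. Then
$$(z-\hat h)\,t=(h-\hat h)\,\hat t+(z-h)\,\hat t-zg\Delta .$$
Since $h-\hat h=\langle ue_1^T,\Phi-P\rangle$, inequality (1) gives $\mathbb E[\chi(h-\hat h)\hat t]\le4\rho B^2W$. Moreover, $\|\hat t\|_\chi\le2W+\|\Delta\|_\chi$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\chi(z-\hat h)t]\le4\rho B^2W+\sigma(2W+\|\Delta\|_\chi)+\|g\|_\chi\|\Delta\|_\chi .$$

*Conclusion.* Combining this with (6), we obtain
$$\|g\|_\chi^2\le\|q\|_\chi^2+8W\|q\|_\chi+16\rho B^2W+8W\sigma+4\sigma\|\Delta\|_\chi+4\|g\|_\chi\|\Delta\|_\chi .$$
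The last two terms sum to at most $2\sigma^2+\frac12\|g\|_\chi^2+10\|\Delta\|_\chi^2$. Using (5), $\sigma\le\nu\le1\le W$ and $\rho B^2\le\nu$, we get
$$\tfrac12\|g\|_\chi^2\le(9+24+16+8+2)\,W\nu+10\|\Delta\|_\chi^2,$$
which proves the lemma. ∎

### B.2 Proof of Lemma 2: calibration

*Concentration.* Let $X_1,\dots,X_n$ be independent copies of a random vector $X$ with $\|X\|\le K$. The expected distance between their mean and $\mathbb EX$ is at most $K/\sqrt n$. Changing one $X_i$ changes this distance by at most $2K/n$. By McDiarmid's inequality, with probability at least $1-\delta'$,
$$\Big\|\frac1n\sum_iX_i-\mathbb EX\Big\|\le\frac K{\sqrt n}\Big(1+\sqrt{2\log(1/\delta')}\Big). \tag{7}$$
The quantities averaged by SBF have norm at most $6\sqrt R$, since $\|\Phi-P\|\le6$, $\|\psi\|\le\sqrt R$ and $\|r_\ell\|^2\le(3+\sqrt3)^2\le6\sqrt R$. There are at most $L(T+1)$ batches. Each is independent of the earlier ones, which determine the function being averaged. Applying (7) conditionally with $\delta'=\delta/(L(T+1))$, and taking a union bound, gives $\mathbb P(\mathcal E)\ge1-\delta$.

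*Termination.* Work on $\mathcal E$ and fix a stage $\ell$. The potential $\Psi(P)=\mathbb E[\chi_{\ell-1}\|\Phi-P\|^2]$ is nonnegative and initially at most 9. The matrix $\hat G\psi$ is symmetric, being a linear combination of symmetric matrices. Since $\Phi\in\mathcal K$, projecting onto $\mathcal K$ does not increase the distance to $\Phi$. An update from $P$ to $P'$ therefore satisfies
$$\Psi(P')\le\Psi(P)-\frac2R\langle\hat G,G\rangle+\frac{\|\hat G\|^2}R\le\Psi(P)-\frac{\|\hat G\|(\|\hat G\|-2\rho)}R\le\Psi(P)-\frac{3\rho^2}R .$$
There are thus at most $3R/\rho^2<T$ updates. The loop ends with $\|\hat G\|\le3\rho$, and hence $\|G\|\le4\rho$. ∎

The projection need not be exact. Suppose that $\Pi$ is replaced by a fixed map into $\mathcal K$ that is within $\rho^2/(12R)$ of it. Since $\mathcal K$ has diameter at most 6, each update still decreases $\Psi$ by at least $2\rho^2/R$. There are then at most $4.5R/\rho^2<T$ updates, and all the guarantees are unchanged.
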